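# A DIRECT PROOF OF FIXED-RADIUS RECOVERY FOR INTERSECTION-AWARE MANIFOLD CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral clustering with a position–tangent affinity can separate two orthogonal crossing segments even when a vanishing fraction of the tangents are arbitrary. The known proof identifies the second eigenfunction of a population operator and transfers it to the data through several perturbation arguments. We give a short proof that works on the observed graph. A cut bound controls the second eigenvalue, Cauchy–Schwarz along each segment controls local averages of the eigenvector, and the eigenvalue equation at an extremal vertex controls its entries. One relabeling step then handles approximate two-means. The proof needs no population eigenfunction, eigengap estimate, or matrix perturbation theorem. It yields the full original theorem and lowers the smallest admissible radius ratio from $5.3\cdot10^{-4}$ to $10^{-5}$. It also shows that exact two-means eventually labels every observation outside the unresolved set correctly.

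## 1 INTRODUCTION

Where two curves cross, nearby observations can belong to different clusters. Comparing tangent directions weakens the edges between such observations, but at a fixed bandwidth it does not remove them. The second eigenvector of the graph therefore need not become constant on each cluster as the sample grows. Why should the clustering error nevertheless vanish?

Anonymous (2027), called the *source paper* below, answers this question for Intersection-aware Tangent-decomposition Clustering (ITC) on two orthogonal segments. Its main result is Theorem 4.3, stated in detail as Theorem B.1. The proof shows that the empirical embedding converges to a population embedding, and that the generating partition is the stable two-means optimum of that limit. It draws on about twenty numbered results.

We observe that the limit does not have to be found. Two-means succeeds once the rows of the observations with accurate tangents lie in two small, well-separated balls, and the radius of these balls may stay fixed. An estimate this coarse can be read from the finite eigenvalue equation.

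The paper contributes the following.

- A self-contained proof of the recovery theorem, almost surely and in probability. It consists of a residual comparison and three elementary lemmas. The only outside tools are the Rayleigh principle and textbook facts about convergence.
- A stronger conclusion from the same argument: a wider radius range, a smaller error bound, and correct labels everywhere outside the unresolved set under exact rounding.

## 2 Related Work

**The original recovery proof.** To our knowledge, the source paper contains the only previous proof. We reuse four of its elementary ingredients and prove each again:

- the residual comparison (its Corollary B.85);
- the limit of the median bandwidth (Proposition B.47);
- the degree lower bound (within Theorem B.84);
- the division of a segment into $\lceil 8L/r\rceil$ intervals (Proposition B.51).

Its Proposition B.70, which shows that the population eigenfunction is nearly constant on each branch, is the closest antecedent of our key lemma. Table 1 lists what is replaced.

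Table 1: The remaining stages of the two proofs.

| Task | Source paper | This paper |
|---|---|---|
| Describe the second eigenvector | Population operator, three symmetry sectors, gap bounds, positivity, uniform profile bound (B.51, B.57, B.60, B.62–B.64, B.70) | Lemma A.2 |
| Pass from population to sample | Quantile transport, Hilbert–Schmidt bounds, eigenspace perturbation (B.74–B.77) | Not needed |
| Allow inexact tangents | Comparison of actual, hybrid, and oracle graphs (B.12, B.82–B.84) | Edge counts in Lemmas A.1 and A.2 |
| Round the embedding | Population optimality and objective transfer (B.68, B.69, B.71, B.73) | Lemma A.3 |

**Spectral embeddings.** Tangent-based affinities for intersecting manifolds are studied by Arias-Castro et al. (2017). García Trillos et al. (2023) and Chen & Li (2026) prove spectral convergence for a different, angle-constrained graph. The picture of embedded clusters gathering around orthogonal directions appears in Ng et al. (2001) and is quantified for most sample points by Schiebinger et al. (2015). Boedihardjo et al. (2020) control every row for the unnormalized Laplacian. They require the ratio of maximal cross-degree to within-cluster algebraic connectivity to be $O(1/\log n)$, whereas here that ratio does not tend to zero.

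**Elementary tools.** Our eigenvalue bound uses the normalized-cut test vector of Shi & Malik (2000). Applying Cauchy–Schwarz along a chain of cells is a one-dimensional case of the path and resistance methods of Diaconis & Stroock (1991) and von Luxburg et al. (2011). Evaluating a Laplacian at an extremal vertex is the usual maximum-principle argument (Doyle & Snell, 1984). Locating near-optimal centers and then using a distance margin is standard in $k$-means analysis (Kumar & Kannan, 2010; Lei & Rinaldo, 2015). Our contribution is to combine these tools on the observed graph.

## 3 Problem Setup and Method

Let $e_1,e_2$ be an orthonormal basis of $\mathbb R^2$, let $P_k=e_ke_k^\top$, and fix $L,r>0$. There are $n=2N$ observations $x_i=s_ie_{y_i}$, where $s_i\in[-L,L]$ and each label $y_i\in\{1,2\}$ occurs $N$ times.

Let $z_N$ be the larger, over the two branches, of the sup-norm distance between the empirical CDF of the coordinates and the uniform CDF on $[-L,L]$. For each interval $I\subseteq[-L,L]$ and each $k$,

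$$\left|\frac{\#\{i:y_i=k,\ s_i\in I\}}{N}-\frac{|I|}{2L}\right|\le 2z_N. \tag{1}$$

### 3.1 Local models and branch assignment

ITC attaches a rank-one orthogonal projector $\widetilde P_i$ to each observation. The source theorem assumes that this construction completes with the following accuracy.

**Assumption 3.1 (Local-model accuracy).** Each observation follows one of two paths.

1. *Local path.* Its projector satisfies $\|\widetilde P_i-P_{y_i}\|_F\le\varepsilon_{\mathrm{loc},N}$.
2. *Assignment path.* It receives the direction projector of a nearest line in a finite list of affine lines, namely those fitted at its anchor. Every listed line is matched to a branch $k$, passes within $a_N$ of the origin, and has a direction projector $Q$ with $\|Q-P_k\|_{\mathrm{op}}\le\delta_N<1/2$. At least one listed line is matched to $y_i$.

### 3.2 Graph, embedding, and rounding

For each $i$, take the median of the distances $\|x_i-x_j\|$ that lie in $(0,r]$, if there are any. The *A1 scale* $\widehat\sigma$ is the median of these medians. With $\sigma_T=0.2$, set $W_{ii}=0$ and, for $i\ne j$,

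$$W_{ij}=\mathbf 1_{\{\|x_i-x_j\|\le r\}}\exp\left(-\frac{\|x_i-x_j\|^2}{\widehat\sigma^2}\right)\exp\left(-\frac{\|\widetilde P_i-\widetilde P_j\|_F^2}{2\sigma_T^2}\right). \tag{2}$$

We call the two exponentials the *spatial factor* and the *tangent factor*. Write $d_i=\sum_jW_{ij}$ and $D=\operatorname{diag}(d_i)$. Let $U=(u_1,u_2)$ hold orthonormal eigenvectors for the two smallest eigenvalues of $I-D^{-1/2}WD^{-1/2}$. Let $Y_i$ be row $i$ of $U$, scaled to unit length.

The rounding step returns centers $\widehat c_1,\widehat c_2$ and labels $\widehat y_i$ satisfying

$$\widehat J:=\frac1n\sum_i\|Y_i-\widehat c_{\widehat y_i}\|^2\le\alpha_NJ^\star, \tag{3}$$

where $\alpha_N\ge1$ and $J^\star$ is the infimum of the same objective over all centers and labels. The error $\operatorname{err}(\widehat y,y)$ is the fraction of wrong labels, minimized over the two label permutations.

## 4 Recovery from Imperfect Representations

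We first reduce the local-model conditions to a bound on the projectors. We then state a deterministic recovery theorem and deduce the statistical one. Appendix A proves the deterministic theorem.

### 4.1 Assignment away from the crossing

**Proposition 4.1 (Residual comparison).** *Under Assumption 3.1, put*

$$w_N=\frac{2a_N}{1-2\delta_N},\qquad B_N=\{i:|s_i|\le w_N\}. \tag{4}$$

*Outside $B_N$, every assignment selects a line matched to the generating branch, and $\|\widetilde P_i-P_{y_i}\|_F\le\max\{\varepsilon_{\mathrm{loc},N},\sqrt2\,\delta_N\}$. Moreover, $|B_N|/n\le w_N/L+2z_N$.*

*Proof.* Consider a listed line through a point $\mu$, with direction projector $Q$, matched to branch $k$. Its distance from $x_i$ is $\|(I-Q)(x_i-\mu)\|$. This differs from $\|(I-P_k)x_i\|=|s_i|\mathbf 1_{\{k\ne y_i\}}$ by at most

$$\|(I-Q)\mu\|+\|(Q-P_k)x_i\|\le a_N+\delta_N|s_i|.$$

For $|s_i|>w_N$ the right side is less than $|s_i|/2$, so every correctly matched line is closer than every incorrectly matched one. The projector bound follows from $\|\cdot\|_F\le\sqrt2\|\cdot\|_{\mathrm{op}}$ for $2\times2$ matrices, and the count follows from (1). □

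### 4.2 A deterministic recovery theorem

**Theorem 4.2 (Recovery outside an exceptional set).** *Fix $10^{-5}\le r/L<1/4$. Consider deterministic observations, rank-one orthogonal projectors, and arbitrary index sets $B_N$, given for infinitely many $N$. Suppose that*

$$z_N\to0,\qquad \frac{|B_N|}{n}\to0,\qquad \max_{i\notin B_N}\|\widetilde P_i-P_{y_i}\|_F\to0,\qquad \alpha_N\to1. \tag{5}$$

*Then, for all large $N$ and after a label permutation, the procedure of Section 3.2 mislabels at most $(\alpha_N-1)n$ observations outside $B_N$. The same holds if the rows of $D^{-1/2}U$ are used in place of the $Y_i$.*

The proof has three parts. Lemma A.1 counts edges: each branch is a chain of $m\approx8L/r$ strongly linked cells, while edges between the branches are damped by $e^{-25}$. Lemma A.2 shows that, outside $B_N$, the degree-rescaled second eigenvector varies along a branch by a relative amount of order $\sqrt{me^{-25}}$. Lemma A.3 shows that each wrong label outside $B_N$ then adds a fixed amount to the total two-means cost.

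### 4.3 The partial consistency theorem

**Theorem 4.3 (Fixed-radius recovery).** *Fix $10^{-5}\le r/L<1/4$. Let the coordinates on the two branches be the first $N$ terms of two independent i.i.d. uniform sequences on $[-L,L]$. Suppose Assumption 3.1 and (3) hold, and that $\varepsilon_{\mathrm{loc},N},a_N,\delta_N\to0$ and $\alpha_N\to1$ almost surely. Then almost surely, for all large $N$,*

$$\operatorname{err}(\widehat y,y)\le(\alpha_N-1)+\frac{w_N}{L}+2z_N. \tag{6}$$

*In particular, $\operatorname{err}(\widehat y,y)\to0$ almost surely. If $\alpha_N=1$, every observation with $|s_i|>w_N$ is eventually labeled correctly, up to a permutation. If the assumed limits hold only in probability, then $\operatorname{err}(\widehat y,y)\to0$ in probability.*

*Proof.* The Glivenko–Cantelli theorem gives $z_N\to0$ almost surely. By Proposition 4.1, the sets (4) satisfy (5) on almost every outcome. Theorem 4.2 and the bound on $|B_N|$ give the almost-sure claims.

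If the limits hold in probability, every subsequence has a further subsequence along which they all hold almost surely. Theorem 4.2 applies along that further subsequence, so the error tends to zero almost surely there. This property characterizes convergence in probability. □

Theorem 4.3 contains the source paper's theorem of the same number. The error budget in its Theorem B.1 is a constant times the sum of $\alpha_N-1$, $\sqrt{w_N/L+2z_N}$, and three further nonnegative terms. Bound (6) implies that budget with constant one as soon as $w_N/L+2z_N\le1$. Theorem 4.2 likewise gives its Theorem B.84 and the exact-eigenvector case of its Theorem D.7.

## 5 Discussion and Conclusion

Recovery on orthogonal segments follows from a fixed-accuracy bound on the entries of one eigenvector. The lower limit on $r/L$ serves only to make $me^{-25}$ small, and we have not optimized it.

Like the original theorem, our result is conditional on local-model accuracy and near-optimal rounding. It concerns noiseless straight segments at a fixed radius and gives no practical sample-size threshold. It does not decide whether two-means recovers the branches for arbitrarily small $r/L$.

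## AI USE STATEMENT

An AI system developed the proofs and wrote the text. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4 and Appendix A contain all assumptions and proofs. Every numerical inequality can be verified by hand.

## REFERENCES

Anonymous. Intersection-aware tangent decomposition for manifold clustering. Under review at ICLR, 2027.

Ery Arias-Castro, Gilad Lerman, and Teng Zhang. Spectral clustering based on local PCA. *Journal of Machine Learning Research*, 18(9):1–57, 2017.

March Boedihardjo, Shaofeng Deng, and Thomas Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627, 2020.

Haoyu Chen and Chenghui Li. Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892, 2026.

Persi Diaconis and Daniel Stroock. Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability*, 1(1):36–61, 1991.

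Peter G. Doyle and J. Laurie Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

Nicolás García Trillos, Pengfei He, and Chenghui Li. Large sample spectral analysis of graph-based multi-manifold clustering. *Journal of Machine Learning Research*, 24(143):1–71, 2023.

Amit Kumar and Ravindran Kannan. Clustering with spectral norm and the k-means algorithm. arXiv:1004.1823, 2010.

Jing Lei and Alessandro Rinaldo. Consistency of spectral clustering in stochastic block models. *The Annals of Statistics*, 43(1):215–237, 2015.

Andrew Y. Ng, Michael I. Jordan, and Yair Weiss. On spectral clustering: Analysis and an algorithm. In *Advances in Neural Information Processing Systems*, volume 14, 2001.

Geoffrey Schiebinger, Martin J. Wainwright, and Bin Yu. The geometry of kernelized spectral clustering. *The Annals of Statistics*, 43(2):819–846, 2015.

Jianbo Shi and Jitendra Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22(8):888–905, 2000.

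Ulrike von Luxburg, Agnes Radl, and Matthias Hein. Hitting and commute times in large graphs are often misleading. arXiv:1003.1266, 2011.

## A Technical Proofs

This appendix proves Theorem 4.2, so (5) is assumed throughout. All assertions are for sufficiently large $N$, with $L$ and $r$ fixed.

Write $B=B_N$, $V_k=\{i:y_i=k\}$, and $G_k=V_k\setminus B$. Observations outside $B$ are called *good*. Put

$$\tau=e^{-25}<1.4\cdot10^{-11},\qquad m=\lceil8L/r\rceil,\qquad b=N/m.$$

The radius range gives $32<m\le8\cdot10^5$ and

$$\tau m<1.12\cdot10^{-5},\qquad mr/L<8.25. \tag{7}$$

Divide each segment into $m$ equal intervals, each of length at most $r/4$. A *cell* is the set of good observations of one branch in one interval. Two cells are *adjacent* if they come from consecutive intervals of the same branch. Finally, set

$$\operatorname{vol}(S)=\sum_{i\in S}d_i,\qquad v_k=\operatorname{vol}(V_k),\qquad v=v_1+v_2,\qquad \operatorname{cut}=\sum_{i\in V_1,\,j\in V_2}W_{ij}.$$

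### A.1 Weights, degrees, and the cut

**Lemma A.1 (Edge counts).**

*(a) Every cell has at least $0.99b$ elements, and $W_{ij}\ge0.36$ for distinct $i,j$ in the same cell or in adjacent cells.*

*(b) The graph is connected, every degree is at least $\tau b/3$, and $v\ge Nb$.*

*(c) $W_{ij}\le2\tau$ on $G_1\times G_2$, and $\operatorname{cut}\le69\tau b^2$.*

*(d) $\operatorname{vol}(B)/v\to0$, and $v_k/v\to1/2$ for $k=1,2$.*

*Proof.* We first show that $\widehat\sigma\to r/2$. If $r<|s_i|\le L-r$, the other branch is farther than $r$ from $x_i$. By (1), the number of $j$ with $0<\|x_i-x_j\|\le t$ is then $Nt/L+o(N)$, uniformly in such $i$ and in $t\in[0,r]$. The inner medians at these indices therefore tend to $r/2$ uniformly. The proportion of such indices tends to $1-2r/L>1/2$, so the outer median also tends to $r/2$.

The tangent factor equals $e^{-25\sin^2\theta}$, where $\theta$ is the angle between the two attached directions. It always lies in $[\tau,1]$. By (5), it tends uniformly to $1$ on $G_k\times G_k$ and to $\tau$ on $G_1\times G_2$.

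(a) By (1) and $|B|=o(N)$, each cell has $(1+o(1))b$ elements. Points in the same or consecutive intervals are at most $r/2$ apart. Their spatial factor is thus at least $e^{-1}-o(1)$, and $e^{-1}>0.36$.

(b) Distinct observations within distance $r$ have positive weight. All cells are nonempty, so each branch is connected, and cells at the origin join the two branches.

For any $i$, the cell of its own interval contributes at least $0.36\tau(0.99b-1)\ge\tau b/3$ to $d_i$. For good $i$, its own cell and an adjacent one give $d_i\ge2b/3$. Hence $v\ge(2N-|B|)\,2b/3\ge Nb$.

(c) A pair in $G_1\times G_2$ has weight at most $\tau+o(1)$, and its weight is zero unless $|s_i|,|s_j|\le r$. By (1) and (7), each branch has at most $(8.25+o(1))b$ coordinates in $[-r,r]$. Cross pairs meeting $B$ contribute at most $N|B|=o(b^2)$. Since $8.25^2<69$, the claim follows.

(d) We have $\operatorname{vol}(B)\le n|B|=o(N^2)$, while $v\ge N^2/m$. With $K(t)=e^{-4t^2/r^2}\mathbf 1_{\{|t|\le r\}}$,

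$$v_k=\operatorname{cut}+\sum_{i,j\in V_k}K(s_i-s_j)+o(N^2).$$

On either branch, the empirical law of the pairs $(s_i,s_j)$ converges weakly to the uniform law on $[-L,L]^2$. The function $K(s-t)$ is bounded and almost everywhere continuous. The two sums, divided by $N^2$, therefore have the same limit, and $v_1-v_2=o(v)$. □

### A.2 Entrywise control of the second eigenvector

Since the graph is connected, we may take $u_1=D^{1/2}\mathbf 1/\sqrt v$. Define $f=\sqrt v\,D^{-1/2}u_2$. Row $i$ of $U$ is then $\sqrt{d_i/v}\,(1,f_i)$, and

$$\sum_id_if_i=0,\qquad \sum_id_if_i^2=v. \tag{8}$$

Changing the sign of a column of $U$ reflects all rows, which does not affect two-means.

**Lemma A.2 (Two separated ranges).** *For a suitable sign of $u_2$,*

$$f_i\ge\tfrac45\ \text{ on }G_1,\qquad f_i\le-\tfrac45\ \text{ on }G_2,\qquad |f_i|\le\tfrac54\ \text{ for all }i.$$

*Proof.* Let $\lambda$ be the eigenvalue of $u_2$, and put $g=f/\|f\|_\infty$. Then $|g_i|\le1$ and

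$$\sum_jW_{ij}(g_i-g_j)=\lambda d_ig_i\qquad\text{for every }i. \tag{9}$$

Write $\mathcal E(h)=\sum_{i<j}W_{ij}(h_i-h_j)^2$. Multiplying (9) by $g_i$ and summing gives $\mathcal E(g)=\lambda\sum_id_ig_i^2\le\lambda v$.

*Step 1: the eigenvalue is small.* By the Rayleigh principle, $\lambda\le\mathcal E(h)/\sum_id_ih_i^2$ for every nonzero $h$ with $\sum_id_ih_i=0$. Take $h=1/v_1$ on $V_1$ and $h=-1/v_2$ on $V_2$. Lemma A.1(c,d) gives

$$\mathcal E(g)\le\lambda v\le\left(\frac v{v_1}+\frac v{v_2}\right)\operatorname{cut}\le280\tau b^2. \tag{10}$$

Since $v\ge Nb$ and $d_i\le2N$, it follows that $\lambda\le280\tau/m$ and $\lambda d_i\le560\tau b$.

*Step 2: cell averages on a branch are close.* Let $C_1,\dots,C_m$ be the cells of $G_k$ in order, and let $\mu_t$ be the unweighted average of $g$ over $C_t$. By Lemma A.1(a) and Jensen's inequality,

$$\sum_{i\in C_t,\,j\in C_{t+1}}W_{ij}(g_i-g_j)^2\ge0.36\,|C_t||C_{t+1}|\,(\mu_t-\mu_{t+1})^2\ge\frac{b^2}3(\mu_t-\mu_{t+1})^2.$$

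These edge sets are disjoint for different $t$. Cauchy–Schwarz, (10), and (7) yield

$$\max_t\mu_t-\min_t\mu_t\le\sum_{t<m}|\mu_t-\mu_{t+1}|\le\frac{\sqrt{3m\,\mathcal E(g)}}{b}\le\sqrt{840\,\tau m}<0.097.$$

*Step 3: extreme entries are close to cell averages.* Let $i$ maximize $g$ over $G_k$, and let $C_t$ be its cell. The terms of (9) with $j\in G_k$ are nonnegative. The other terms are controlled by $|g_i-g_j|\le2$ and Lemma A.1(c). Thus

$$\frac b3(g_i-\mu_t)\le\sum_{j\in G_k}W_{ij}(g_i-g_j)\le\lambda d_i+2(2\tau N+|B|)\le\big(560\tau+4\tau m+o(1)\big)b\le10^{-4}b.$$

The same argument applies to $-g$. Together with Step 2, this gives

$$\max_{G_k}g-\min_{G_k}g<0.097+6\cdot10^{-4}<0.098,\qquad k=1,2. \tag{11}$$

*Step 4: the branches take opposite values.* Choose the sign so that $g_i=1$ for some $i$, possibly in $B$. If every good $j$ had $g_j\le0.999$, then (9) and Lemma A.1(b) would give

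$$1-\lambda=\frac1{d_i}\sum_jW_{ij}g_j\le0.999+\frac{3|B|}{\tau b}=0.999+o(1).$$

This contradicts Step 1, so some good $j$ has $g_j>0.999$. Suppose $j\in G_1$; in the other case, exchange the roles of the branches and reverse the sign at the end.

By (11), $g>0.901$ on $G_1$. By (8) and Lemma A.1(d),

$$\sum_{j\in G_2}d_jg_j\le-0.901\operatorname{vol}(G_1)+\operatorname{vol}(B)<-0.9\operatorname{vol}(G_2).$$

Some entry on $G_2$ is therefore below $-0.9$, and (11) gives $g<-0.802$ throughout $G_2$. Finally, (8) and Lemma A.1(d) show that

$$\|f\|_\infty^{-2}=\frac1v\sum_id_ig_i^2\in[0.8^2,\,1].$$

Hence $1\le\|f\|_\infty\le5/4$, and $f=\|f\|_\infty\,g$ satisfies the stated bounds. □

### A.3 Rounding by relabeling

**Lemma A.3 (Two-means on two small balls).** *Fix $p_1,p_2\in\mathbb R^2$ with $\|p_1-p_2\|=8\rho>0$. Suppose the rows $Y_i$ are bounded uniformly in $i$ and $N$, and that $\|Y_i-p_{y_i}\|\le\rho$ for every good $i$. Then, after a label permutation, any output satisfying (3) mislabels at most $(\alpha_N-1)n$ good observations.*

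*Proof.* The centers $p_1,p_2$ with the true labels show that $J^\star\le\rho^2+o(1)$. Hence also $\widehat J\le\rho^2+o(1)$. Since $|G_k|/n\to1/2$, some $i\in G_k$ has

$$\|Y_i-\widehat c_{\widehat y_i}\|^2\le2\rho^2+o(1)\le(3\rho/2)^2.$$

Each $p_k$ therefore has a returned center within $5\rho/2$. One center cannot serve both, so we may number the centers to have $\|\widehat c_k-p_k\|\le5\rho/2$.

Every good row is now within $7\rho/2$ of $\widehat c_{y_i}$ and at least $9\rho/2$ from the other center. Suppose $q$ good observations are mislabeled. Correct their labels while keeping the centers fixed. Each correction lowers the total cost by at least $(9\rho/2)^2-(7\rho/2)^2=8\rho^2$, and the resulting objective is still at least $J^\star$. Thus

$$8\rho^2\,\frac qn\le\widehat J-J^\star\le(\alpha_N-1)J^\star\le8\rho^2(\alpha_N-1).\qquad\square$$

### A.4 Proof of Theorem 4.2

The normalized row $Y_i$ is the unit vector at angle $\arctan f_i$. For $t\in[4/5,5/4]$,

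$$\left|\arctan t-\frac\pi4\right|=\arctan\frac{|t-1|}{t+1}\le\frac19<\frac{\sqrt2}8.$$

A chord is no longer than its arc. Lemma A.2 therefore supplies the hypotheses of Lemma A.3 with $p_1=(1,1)/\sqrt2$, $p_2=(1,-1)/\sqrt2$, and $\rho=\sqrt2/8$. This proves the first assertion.

The rows of $D^{-1/2}U$ equal $(1,f_i)$ up to a common factor, which changes neither labels nor objective ratios. Lemma A.3 applies to them with $p_1=(1,1)$, $p_2=(1,-1)$, and $\rho=1/4$. This proves the second assertion. □
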